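# Integer and Fractional Matchings in Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas proved that a graph has an integer maximum fractional matching exactly when no maximum matching separates an odd cycle. We extend this theorem to matroid matching in an arbitrary loopless matroid of finite rank, using Vande Vate's linear relaxation. Odd cycles are defined through chains of flats. Let $\sigma$ be the largest number of independent odd cycles separated by one maximum matching. We show that (1) the relaxation has an integer optimum if and only if no odd cycle is separable; (2) the fractional optimum exceeds the integer one by exactly $\sigma/2$; (3) $\sigma$ is the least number of odd cycles in a basic optimal solution, and every solution with this number rounds to a maximum matching; (4) the odd cycles of any basic optimal solution include those of one with only $\sigma$ cycles; and (5) every strictly improving simplex path from a maximum matching to the fractional optimum has exactly $\sigma$ steps. For arbitrary rational weights we give a formula for the least number of odd cycles in a basic optimal solution. Such a solution can be found in polynomial time when the matroid is given by a matrix over the rationals or a fixed finite field.

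## 1. Introduction

Let $\mathcal M$ be a loopless matroid of finite rank $n$ on a possibly infinite set $V$, with rank function $r$ and closure $\operatorname{cl}$. Let $E$ be a finite family of *lines*, that is, subsets of $V$ of rank 1 or 2. The rank and closure of a set of lines are those of its union. A set $M\subseteq E$ is a *matching* if $r(M)=2|M|$.

For a flat $F$, let $a_e(F)$ be 0 if the line $e$ misses $F$, 2 if $e\subseteq F$, and 1 otherwise. Write $|x|=\sum_e x_e$, and let $\chi(A)$ be the incidence vector of $A\subseteq E$. We compare the two numbers

$$\nu=\max\{|M| : M \text{ is a matching}\},$$

$$\nu^*=\max\{|x| : x\ge 0,\ a(F)x\le r(F)\text{ for every flat }F\}.$$

The relaxation is due to Vande Vate [16], and we use it in the form given by Gijswijt and Pap [4]. Its feasible set is a polytope $P$ whose integer points are the matchings. As in [1], points of $P$ are called *f-matchings*, and vertices of $P$ are called *basic*. Put $\Delta=\nu^*-\nu$. If $\mathcal M$ is free and the lines are the edges of a graph on $V$, we obtain ordinary matchings and fractional matchings.

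For graphs, Balas [1] proved that $\Delta=0$ exactly when there is no separable odd cycle. He also showed that $2\Delta$ equals both the largest number of disjoint odd cycles separated by a maximum matching and the least number of odd cycles in a basic maximum f-matching. Closely related results are due to Uhry [15] and Pulleyblank [13]. Koh and Sanità [9] extended the minimization of the number of cycles to weighted graphs, and Sanità and Verberk [14] extended it to weighted graphs with vertex capacities.

For matroids, Chang, Llewellyn and Vande Vate [2, 3] described the vertices of $P$ by odd cycles and computed $\nu^*$ in polynomial time. Hirai [5] proved a weighted form of $\nu^*\le\frac32\nu$ when $\mathcal M$ is a full vector space and the lines are two-dimensional subspaces. In general the ratio is unbounded [10]. We know of no earlier extension to matroids of Balas's characterization or of his formula for $\Delta$.

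Two examples show what changes. In both, $V$ consists of the nonzero vectors of a space with basis $\varepsilon_1,\varepsilon_2,\dots$. In dimension 5, take

$$\langle\varepsilon_4,\varepsilon_5\rangle,\quad \langle\varepsilon_1,\varepsilon_2+\varepsilon_4\rangle,\quad \langle\varepsilon_2,\varepsilon_3+\varepsilon_5\rangle,\quad \langle\varepsilon_1,\varepsilon_3\rangle .$$

Here $\nu=2$ and $\nu^*=5/2$, yet no three lines lie in a three-dimensional subspace. A triangle appears only after the first line is contracted. In dimension 6, take

$$\langle\varepsilon_1,\varepsilon_2\rangle,\ \langle\varepsilon_2,\varepsilon_3\rangle,\ \langle\varepsilon_1,\varepsilon_3\rangle,\qquad \langle\varepsilon_4,\varepsilon_5\rangle,\ \langle\varepsilon_5,\varepsilon_6\rangle,\ \langle\varepsilon_1+\varepsilon_4,\varepsilon_6\rangle .$$

The all-$\frac12$ vector is a basic maximum f-matching with two odd cycles, in the sense of Section 2. There is no further line from which to build an alternating path between them. Nevertheless the second, fourth and sixth lines form a matching of size 3.

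We therefore define cycles relative to a contracted matching, and replace alternating paths by base exchanges. Section 2 describes the odd cycles of a basic f-matching. Section 3 proves the main theorem. Section 4 treats simplex paths and weights.

## 2. Odd Cycles in a Matroid

Let $F_0\subset\dots\subset F_t$ be a chain of flats. The *level* of an element $p\in F_t\setminus F_0$ is the least $i$ with $p\in F_i$. The *ends* of a line $e\subseteq F_t\setminus F_0$ are the least and the greatest level of its elements. Every element of $e$ lies at one of the ends, and $a_e(F_i)$ counts the ends that are at most $i$.

Thus lines become edges of a graph whose nodes are the levels. A line with equal ends becomes a loop, which counts as an odd cycle of length one. Given the chain, we fix for each line a *pair*: two elements, one at each end, that span the line. They coincide if the line has rank one.

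A chain is *complete* if the rank grows by one at each step. A *flag* is a complete chain from $\emptyset$ to $V$. In a complete chain, a set $X$ *absorbs* level $i$ if $\operatorname{cl}(X\cup F_{i-1})=\operatorname{cl}(X\cup F_i)$. Since $F_i=\operatorname{cl}(F_{i-1}+p)$ for every $p$ at level $i$, the following facts hold for complete chains.

**(A)** Elements at distinct levels are independent in $\mathcal M/F_0$.

**(B)** The distinct flats among the $\operatorname{cl}(X\cup F_i)$ form a complete chain, whose steps correspond to the levels not absorbed by $X$. An element at such a level keeps its level in the new chain. Hence a line keeps its ends if neither end is absorbed.

**(C)** A set absorbs the levels of its own elements and every level absorbed by one of its subsets. In a flag, $X$ absorbs exactly $r(X)$ levels.

Call a flat $F$ *tight* for $z\in P$ if $a(F)z=r(F)$. Each $a_e$ is supermodular on the lattice of flats [4], and $r$ is submodular. Hence the tight flats are closed under $\cap$ and $\vee$, and $a_e$ is modular on them whenever $z_e>0$.

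Let $H$ be the support of $z$, and let $\emptyset=F_0\subset\dots\subset F_t$ be a maximal chain of tight flats. Denote by $D(z)$ the matrix whose rows $d_i$ are the restrictions of $a(F_i)-a(F_{i-1})$ to $H$.

Part (a) of the next lemma combines the usual uncrossing and Jordan–Hölder arguments. The characterization in part (b) is essentially Theorem 7.2 of [3]. We include a proof because we allow lines of rank one and need the cycles to be well defined.

**Lemma 1.** *(a) Up to the order of its rows, $D(z)$ does not depend on the chain. Its nullity is the dimension of the smallest face of $P$ containing $z$.*

*(b) A vector $x$ is a basic f-matching if and only if*

$$x=\chi(M_0)+\tfrac12\chi(C_1\cup\dots\cup C_q), \tag{1}$$

*where $M_0$ is a matching and, in some complete chain starting at $\operatorname{cl}(M_0)$, the sets $C_j$ are node-disjoint odd cycles covering all levels. The $C_j$ are determined by $x$, and they are node-disjoint cycles in every maximal chain of tight flats.*

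*Proof.* (a) Let $F$ be tight. The tight flat $G=F_{i-1}\vee(F\cap F_i)$ equals $F_{i-1}$ or $F_i$. By modularity, on $H$ we have

$$a(F\cap F_i)-a(F\cap F_{i-1})=a(G)-a(F_{i-1})\in\{0,d_i\}. \tag{2}$$

Since $F\subseteq F_t$, summing over $i$ shows that the restriction of $a(F)$ to $H$ is in the row space of $D(z)$. This proves the assertion on the dimension.

Let $(F'_j)$ be a second maximal chain, with rows $d'_j$. On $H$, put

$$\delta_{ij}=a(F_i\cap F'_j)-a(F_{i-1}\cap F'_j)-a(F_i\cap F'_{j-1})+a(F_{i-1}\cap F'_{j-1}).$$

As $F$ runs through the second chain, $G$ changes once from $F_{i-1}$ to $F_i$. Also $d_i\neq0$, since $d_iz>0$. By (2), for each $i$ exactly one $\delta_{ij}$ is nonzero, and it equals $d_i$. Symmetrically, for each $j$ exactly one $\delta_{ij}$ is nonzero, and it equals $d'_j$. This gives the required bijection between the rows.

(b) Suppose $x$ has the form (1). Extend the chain downward by spanning the lines of $M_0$ in turn, one element at a time, so that they become disjoint edges. We obtain a complete chain $\emptyset=F_0\subset\dots\subset F_t$ with $t=2|x|$ and $(a(F_i)-a(F_{i-1}))x=1$ for all $i$. For any flat $F$, supermodularity gives

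$$a(F\cap F_i)-a(F\cap F_{i-1})\le a(F_i)-a(F_{i-1}).$$

Hence $a(F)x=a(F\cap F_t)x$ is at most the number of indices $i$ with $F\cap F_i\ne F\cap F_{i-1}$. This number is at most $r(F)$, so $x\in P$.

The chain is a maximal tight chain, since no tight flat has rank above $2|x|$. The matrix $D(x)$ is the incidence matrix of disjoint edges and odd cycles, so it has nullity zero. By (a), $x$ is basic and its cycles do not depend on the chain.

Conversely, let $x$ be basic and put $M_0=\{e:x_e=1\}$. From

$$2|M_0|\le a(\operatorname{cl}(M_0))x\le r(M_0)\le 2|M_0|$$

we see that $M_0$ is a matching, that $\operatorname{cl}(M_0)$ is tight, and that no other line of the support meets it. Choose a maximal tight chain through $\operatorname{cl}(M_0)$. Let $D'$ be the submatrix of $D(x)$ formed by the levels above this flat and the lines with $0<x_e<1$.

The columns of $D'$ are independent and have sums at most 2. Its rows have sums at least 2, because $d_ix$ is a positive integer. As there are no more columns than rows, all these sums equal 2. It follows that $d_ix=1$, so this part of the chain is complete. Thus $D'$ is the incidence matrix of disjoint cycles. They are odd because the columns are independent, and then $x_e=\frac12$ on them. ‖

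For a basic $x$, write $\mathcal C(x)=\{C_1,\dots,C_q\}$ and $\gamma(x)=q$. A *rounding* of $x$ consists of $M_0$ together with $(|C_j|-1)/2$ disjoint edges from each $C_j$. By (A), it is a matching. Its size $\rho(x)$ therefore satisfies

$$\rho(x)=|x|-\tfrac12\gamma(x)\le\nu. \tag{3}$$

Rounding along a flag is also the method of [5].

## 3. Separation of Odd Cycles

Let $M_0$ be a matching. A set $C$ of lines is an *odd cycle over $M_0$* if, in some complete chain starting at $\operatorname{cl}(M_0)$, it is an odd cycle through all the levels. In that case $r(M_0\cup C)=r(M_0)+|C|$. Odd cycles $C_1,\dots,C_s$ over $M_0$ are *independent* if

$$r(M_0\cup C_1\cup\dots\cup C_s)=r(M_0)+|C_1|+\dots+|C_s|.$$

A maximum matching $M$ *separates* $C_1,\dots,C_s$ if they are independent odd cycles over $M\setminus(C_1\cup\dots\cup C_s)$. A single cycle separated by some maximum matching is *separable*. Let $\sigma$ be the largest $s\ge 0$ for which some maximum matching separates $s$ cycles.

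In a graph, the condition says that the $C_j$ are vertex-disjoint odd cycles avoiding the other edges of $M$. A maximum matching that separates cycles in the sense of [1] takes this form once its edges inside their vertex sets are replaced by edges of the cycles. So for graphs, separability and $\sigma$ are those of [1].

**Theorem 1.** *For every loopless matroid of finite rank and every finite family of lines, some maximum f-matching is integer if and only if there is no separable odd cycle. More precisely,*

$$2(\nu^*-\nu)=\sigma=\min\{\gamma(x): x\text{ is a basic maximum f-matching}\}.$$

The proof rests on two lemmas. The first improves a rounding that is not maximum, without creating new cycles. It refines the familiar device, used in matroid matching since Lovász [12], of choosing a larger matching as close as possible to a given one.

In both proofs, we extend the chain of $x$ downward as in Lemma 1 and upward to a flag $F_0\subset\dots\subset F_n$. On the levels of this flag, the support $H$ of $x$ consists of the edges of $M_0$, the $q$ odd cycles, and $u$ isolated nodes. The isolated nodes are the top $u$ levels. With $\rho=\rho(x)$, we have $n=2\rho+q+u$.

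**Lemma 2.** *If $x$ is basic and $\rho(x)<\nu$, there is a basic $x'$ with*

$$\rho(x')=\rho(x)+1,\qquad \mathcal C(x')\subseteq\mathcal C(x),\qquad |x'|\ge|x|.$$

*Proof.* Let $\lambda(p)$ denote the level of $p$. A *configuration* $(M,S)$ consists of a matching $M$ and a set $S\subseteq V$ that is disjoint from the pairs of $M$ and completes them to a base $B$. Its *size* is $|M|$, and its *cost* is

$$\sum_{p\in B}\lambda(p)+|M\setminus H|.$$

To *break* a line of $M$ is to delete it from $M$ and put its pair into $S$. This never raises the cost. Since $\rho<\nu$, configurations of size $\rho+1$ exist. Let $\kappa$ be their least cost, and call those attaining it *optimal*.

*Step 1. Every configuration of size $\rho+2$ costs more than $\kappa$.*

If $M\not\subseteq H$, breaking a line outside $H$ lowers the cost, and we are done. Let $M\subseteq H$. The graph $H$ has no $\rho+2$ disjoint non-loop edges, so $B$ does not have exactly one element at each level. Hence $|B\cap F_i|<i$ for some $i$.

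Choose $p\in F_i\setminus\operatorname{cl}(B\cap F_i)$. Its fundamental circuit contains some $b\in B\setminus F_i$. Break the line whose pair contains $b$, or any line if $b\in S$, and replace $b$ by $p$. The result has size $\rho+1$ and smaller cost.

*Step 2. Exposed levels.*

Let $(M,S)$ be optimal, and call the levels of the elements of $S$ *exposed*. Let $s\in S$ have level $i$. Then $F_{i-1}\subseteq\operatorname{cl}(B-s)$, since otherwise $s$ could be replaced by a cheaper element. As $s\notin\operatorname{cl}(B-s)$, no element of level $i$ lies in $\operatorname{cl}(B-s)$. We conclude that:

- $M$ does not absorb $i$, and in particular no line of $M$ has an end at $i$;
- no other element of $S$ has level $i$;
- $s$ may be replaced by any element of level $i$.

The number of exposed levels is therefore $|S|=q+u-2$.

*Step 3. Let $i$ be exposed in an optimal $(M,S)$, and let $f\in H$ have ends $i$ and $j\ne i$. Then $M$ contains a line $e\in H-f$ with an end at $j$. Moreover, $M-e+f$ belongs to an optimal configuration in which the other end of $e$ is exposed.*

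Let $p,p'$ be the pair of $f$, at levels $i,j$ respectively. By Step 2, $f\notin M$, and we may assume $p\in S$. Since $i\ne j$, we have $p'\notin\operatorname{cl}(F_{j-1}+p)$. So there is $b\in B-p$ with $\lambda(b)\ge j$ such that $B-b+p'$ is a base. If $p'\in B$, we take $b=p'$.

If $b\in S$, then $(M+f,\,S-p-b)$ has size $\rho+2$ and cost at most $\kappa$, contrary to Step 1. Thus $b$ belongs to the pair $\{b,b'\}$ of some $e\in M$. The configuration $(M-e+f,\,S-p+b')$ has size $\rho+1$ and cost

$$\kappa-(\lambda(b)-j)-|\{e\}\setminus H|.$$

Optimality forces $\lambda(b)=j$ and $e\in H$, as claimed.

*Step 4. Construction of $x'$.*

Fix an optimal $(M,S)$. By Step 3, no end of a line of $M_0$ is exposed. Suppose that a level $v_0$ of a cycle $C$ is exposed. Number the levels of $C$ as $v_0,\dots,v_{2k}$, and let $g_h\in C$ join $v_{h-1}$ to $v_h$, with indices taken modulo $2k+1$.

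If $k\ge1$, apply Step 3 successively with $f=g_1,g_3,g_5,\dots$. The $h$-th application inserts $g_{2h-1}$, removes $g_{2h}$ and exposes $v_{2h}$. The first $k$ applications, together with Step 2, show that

$$M\cap C=\{g_2,g_4,\dots,g_{2k}\}.$$

Hence $v_0$ is the only level of $C$ exposed in $(M,S)$. If we continue around the cycle, every level of $C$ is exposed at some stage, while $M\setminus C$ never changes. By Step 2 and (C), $M\setminus C$ absorbs no level of $C$. For $k=0$ the same conclusions follow directly from Step 2.

Let $\mathcal K$ be the family of cycles and isolated nodes that contain an exposed level. Then $|\mathcal K|=q+u-2$. Let $Z$ be the set of their levels, and let $M'$ be $M$ without the lines of the cycles in $\mathcal K$. The matching $M'$ absorbs no level in $Z$, and

$$r(M')=2\rho+2-(|Z|-|\mathcal K|)=n-|Z|.$$

By (C), it absorbs all the other levels. By (B), the flats $\operatorname{cl}(M'\cup F_i)$ form a complete chain with level set $Z$, in which the cycles of $\mathcal K$ keep their ends. The isolated levels are still on top, and we discard them.

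Lemma 1 now gives a basic $x'$ equal to 1 on $M'$ and to $\frac12$ on the cycles of $\mathcal K$. It satisfies $\rho(x')=|M|=\rho+1$ and $\gamma(x')\ge q-2$. Hence $|x'|\ge|x|$ by the identity in (3). ‖

The cycles of a basic f-matching need not be independent, as the second example of Section 1 shows. They are independent when the roundings are maximum.

**Lemma 3.** *If $x$ is basic and $\rho(x)=\nu$, then the members of $\mathcal C(x)$ are independent odd cycles over $M_0$.*

*Proof.* Fix $C\in\mathcal C(x)$, with level set $L$. For $i\in L$, the pairs of the lines of $C$ supply two elements $p_i,p'_i$ at level $i$, one for each end there. Put

$$U_i=\operatorname{cl}\bigl(M_0\cup\{p_h:h\in L,\ h\le i\}\bigr).$$

We prove by induction on $i\in L$ that $p'_i\in U_i$. We may assume $p'_i\ne p_i$.

Let $N$ consist of the $(|C|+1)/2$ lines of $C$ that together have two ends at $i$ and one end at each other level of $L$. Let $X$ consist of the elements of the pairs of $M_0\cup N$, except $p'_i$. It has exactly one element at each level of $M_0$ and of $C$. So it is independent and absorbs exactly those levels.

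Suppose $p'_i\notin\operatorname{cl}(X)$, and let $g$ be least with $p'_i\in\operatorname{cl}(X\cup F_g)$. Then $g$ is not absorbed by $X$. From every other cycle $C'$ choose $(|C'|-1)/2$ disjoint edges, none with an end at $g$. Call the set of chosen lines $N'$.

By (B), $p'_i$ and the elements of the pairs of $N'$ lie at distinct levels of the chain formed by the flats $\operatorname{cl}(X\cup F_h)$. By (A), $M_0\cup N\cup N'$ is a matching. Its size is $\rho+1>\nu$, a contradiction.

Thus $p'_i\in\operatorname{cl}(X)$. The elements of $X$ above level $i$ have distinct levels, so $p'_i\in\operatorname{cl}(X\cap F_i)$. By induction $X\cap F_i\subseteq U_i$, which proves the assertion.

The flats $\operatorname{cl}(M_0)$ and $U_i$ $(i\in L)$ form a complete chain. Each $U_i$ is contained in $F_i$ and contains $p_h$ and $p'_h$ for all $h\le i$ in $L$. Hence the lines of $C$ have the same ends in this chain as in the flag, and $C$ is an odd cycle over $M_0$. Finally, the support of $x$ has rank $2|x|=r(M_0)+\sum_j|C_j|$, so the cycles are independent. ‖

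*Proof of Theorem 1.* **Necessity.** Let a maximum matching $M$ separate $C_1,\dots,C_s$, and put $M_0=M\setminus\bigcup_jC_j$. By independence, the union of the cycles other than $C_j$ absorbs no level of the chain of $C_j$. By (C), no subset of that union does either.

Applying (B) with $X=M\setminus(M_0\cup C_j)$ shows that $C_j$ is an odd cycle over $M\setminus C_j$, and so is separable. Therefore $\sigma=0$ exactly when there is no separable odd cycle.

Next apply (B) to the chain of each $C_j$ with $X=C_1\cup\dots\cup C_{j-1}$, and concatenate the resulting chains. By Lemma 1,

$$x=\chi(M_0)+\tfrac12\chi(C_1\cup\dots\cup C_s)$$

is an f-matching. Since $r(M_0\cup C_j)=r(M_0)+|C_j|$, we have $|M\cap C_j|\le(|C_j|-1)/2$. Hence $|x|\ge\nu+s/2$. This proves $\sigma\le2\Delta$. In particular, a separable cycle rules out an integer optimum.

**Sufficiency.** Let $x$ be a basic maximum f-matching with $\gamma(x)$ as small as possible. If $\rho(x)<\nu$, Lemma 2 gives a basic maximum f-matching with larger $\rho$, and hence with fewer cycles. Therefore $\rho(x)=\nu$, that is, $\gamma(x)=2\Delta$. By Lemma 3, every rounding of $x$ is a maximum matching that separates all the cycles of $x$. Thus $\sigma\ge2\Delta$. ‖

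**Corollary 1.1.** *Let $x$ be a basic maximum f-matching with $q$ cycles. Then $q\equiv\sigma\pmod2$, and the roundings of $x$ are maximum matchings if and only if $q=\sigma$. For each $q'\in\{\sigma,\sigma+2,\dots,q\}$ there is a basic maximum f-matching $x'$ with $\mathcal C(x')\subseteq\mathcal C(x)$ and $\gamma(x')=q'$.*

*Proof.* By (3) and Theorem 1, $q-\sigma=2(\nu-\rho(x))$. For the last assertion, apply Lemma 2 repeatedly. ‖

Theorem 1 also measures the difference between two ranks of a symbolic matrix.

**Corollary 1.2.** *Let $A=\sum_e\xi_e(u_ev_e^{\top}-v_eu_e^{\top})$, where the $\xi_e$ are indeterminates and, for each $e$, the vectors $u_e,v_e\in\mathbb K^n$ are linearly independent over the field $\mathbb K$. The noncommutative rank of $A$ exceeds its rank by exactly $\sigma$, computed for the lines $\langle u_e,v_e\rangle$ in the matroid of all nonzero vectors of $\mathbb K^n$.*

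*Proof.* The rank is $2\nu$ by Lovász [11]. The noncommutative rank is $2\nu^*$ by Oki and Soma [17, Theorem 3.1]. ‖

Theorem 1 does not give an efficient algorithm for general matroids. The value $\nu^*$ is computable in polynomial time [2], whereas computing $\nu$ requires exponentially many independence queries in the worst case [7]. So the same lower bound applies to $\sigma$.

## 4. Generating Optimal f-Matchings with Fewest Odd Cycles

We now pass from matchings to f-matchings along the edges of $P$. A set $T\subseteq V$ is a *separator* if $r(T)+r(V\setminus T)=n$. For example, $V$ is a separator.

If $T$ is a separator and $F$ is a flat, then $F\cap T$ and $F\setminus T$ are flats. Their ranks add up to $r(F)$. Also $a(F)=a(F\cap T)+a(F\setminus T)$, because a line meeting both $T$ and its complement meets each in a set of rank one. Consequently,

$$F\text{ is tight}\ \Longrightarrow\ F\cap T\text{ is tight}. \tag{4}$$

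For capacitated graphs, the change in the number of cycles along an edge of the polytope was determined by Sanità and Verberk [14, Theorem 8]. The next lemma carries their counting argument over to chains of flats.

**Lemma 4.** *If $x$ and $x'$ are adjacent vertices of $P$, then $|\mathcal C(x')\setminus\mathcal C(x)|\le2$. If $a(T)x\neq a(T)x'$ for some separator $T$, then $|\mathcal C(x')\setminus\mathcal C(x)|\le1$.*

*Proof.* Put $z=(x+x')/2$, and take a maximal chain $F_0\subset\dots\subset F_t$ of flats tight for $z$. Give the elements outside $F_t$ an extra level $\infty$. The support of $z$ becomes a graph $\Gamma$ on $\{1,\dots,t,\infty\}$, and $D(z)$ is its incidence matrix without the row $\infty$.

By Lemma 1(a), $D(z)$ has nullity one. So the block of exactly one component $K_0$ of $\Gamma$ has nonzero nullity, and $x=x'$ outside $K_0$. The cyclomatic number of a component is its number of edges, minus its number of nodes, plus one. Comparing the numbers of rows and columns in each block shows that it is at most

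- 1 for a component other than $K_0$;
- 2 for $K_0$, and at most 1 if $\infty\in K_0$.

Refine the chain to a maximal tight chain for $x$. By Lemma 1(b), each member of $\mathcal C(x)$ is a cycle in the refined chain. In $\Gamma$ it is therefore a connected edge set with all degrees even. These sets are edge-disjoint, so the number of them in a component is at most its cyclomatic number. The same holds for $x'$.

In a component other than $K_0$, the vectors $x$ and $x'$ have the same lines of value $\frac12$, and these form at most one cycle of each. So all cycles outside $K_0$ are shared. This proves the first assertion, and also the second when $\infty\in K_0$.

If $\infty\notin K_0$, then $x'-x$ is supported on lines contained in $F_t$. By (4), $F_t\cap T$ is tight for $z$, and hence for both $x$ and $x'$. Thus $a(T)(x'-x)=a(F_t\cap T)(x'-x)=0$. ‖

**Theorem 2.** *Start at any maximum matching and follow edges of $P$ along which $|x|$ strictly increases, until a maximum f-matching is reached. The path has exactly $\sigma$ steps. Each step keeps all the existing odd cycles and adds one. In particular, the last vertex has the least possible number of cycles among the basic maximum f-matchings.*

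*Proof.* The first vertex has $\rho=\nu$. Consider a step from $x$ to $x'$ with $\rho(x)=\nu$. Half-integrality gives $|x'|\ge|x|+\frac12$. Lemma 4 with $T=V$ shows that $x'$ has at most one new cycle. Hence $\rho(x')\ge\nu$.

By (3), equality holds throughout. So $|x'|=|x|+\frac12$, one cycle is added, and none is lost. The number of steps is $2\Delta=\sigma$. ‖

For $w\in\mathbb Q^E$, let $\Delta(w)$ be the maximum weight of an f-matching minus that of a matching. Let $\gamma^*(w)$ be the least number of cycles in a basic f-matching of maximum weight.

**Corollary 2.1.** *If $\Delta(w)>0$, some basic f-matching with at most two cycles outweighs every matching. If $w$ is integer, then $\gamma^*(w)\le4\Delta(w)$.*

*Proof.* Follow a path of strictly increasing weight from a maximum-weight matching to an optimal vertex. By Lemma 4, each step adds at most two cycles. The first step proves the first assertion. For integer $w$, each step gains at least $\frac12$, so there are at most $2\Delta(w)$ steps. ‖

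For graphs, the first assertion corresponds to the flowers and bicycles of Kleinberg and Tardos [8]. Both assertions are sharp. Take a triangle with edge weights 1 and a disjoint triangle with edge weights 2, and join them by an edge of weight 1. The best matching has weight 4. The only vertex of greater weight consists of both triangles and has weight $9/2$.

To determine $\gamma^*(w)$ exactly, we use the following results of Gijswijt and Pap [4]. The dual program

$$\min\Bigl\{\sum_Fy_Fr(F):\ y\ge0,\ \sum_Fy_Fa(F)\ge w\Bigr\}$$

has an optimal solution supported on a chain of nonempty flats $F_1\subset\dots\subset F_t$. This solution and a primal optimum can be found in polynomial time, given a rank oracle and an oracle for intersecting lines with flats. Put $F_0=\emptyset$, $F_{t+1}=V$ and

$$\mathcal M^\circ=\bigoplus_{i=1}^{t+1}(\mathcal M|F_i)/F_{i-1}.$$

This is a loopless matroid on $V$ in which every member of $E$ is still a line. By [4, Proposition 1], every f-matching of $\mathcal M^\circ$ is an f-matching of $\mathcal M$. Conversely, every f-matching of $\mathcal M$ for which $F_1,\dots,F_t$ are tight is an f-matching of $\mathcal M^\circ$.

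Let $T=F_t$, and let $E_y$ be the set of lines whose dual constraints hold with equality.

**Theorem 3.** *For every $w\in\mathbb Q^E$,*

$$\gamma^*(w)=r(T)-\max\{a(T)\chi(M): M\subseteq E_y\text{ is a matching of }\mathcal M^\circ\}. \tag{5}$$

*If $\mathcal M$ is given as the column matroid of a matrix over $\mathbb Q$ or a fixed finite field, a basic maximum-weight f-matching with $\gamma^*(w)$ cycles can be found in polynomial time.*

*Proof.* By complementary slackness, the optimal face $\Phi$ consists of the f-matchings supported on $E_y$ for which $F_1,\dots,F_t$ are tight. Let $P^\circ$ be the f-matching polytope of $(\mathcal M^\circ,E_y)$, and put $c=a(T)$.

Each $F_i$ is a separator of $\mathcal M^\circ$ and has the same rank in both matroids. By (4) and the quoted proposition,

$$\Phi=\{x\in P^\circ: cx=r(T)\}.$$

So $\Phi$ is the face of $P^\circ$ on which $c$ is maximized. The flats comparable with every $F_i$ are the same in $\mathcal M$ and $\mathcal M^\circ$, and have the same ranks. By Lemma 1, a vertex of $\Phi$ therefore has the same cycles in both matroids. We work in $\mathcal M^\circ$, and denote the maximum in (5) by $\mu$.

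Let $x$ be a vertex of $\Phi$. Round each cycle $C$ in one of its $|C|$ possible ways, chosen uniformly. The expected loss in $cx$ on that cycle is

$$\frac{c\,\chi(C)}{2|C|}\le1.$$

Hence $\mu\ge r(T)-\gamma(x)$, which gives $\gamma^*(w)\ge r(T)-\mu$.

For the reverse inequality, note that the support of any vertex $x$ of $P^\circ$ lies in a tight flat $F$. By (4), $cx=a(F\cap T)x$ is the rank of $F\cap T$, and so is an integer. A path of strictly increasing $c$-value from a matching attaining $\mu$ to $\Phi$ thus has at most $r(T)-\mu$ steps. By Lemma 4, each step adds at most one cycle. This proves (5).

Now let $\mathcal M$ be given by a matrix. Gaussian elimination supplies the oracles and a representation of $\mathcal M^\circ$. The maximum in (5) is a weighted linear matroid parity problem, which Iwata and Kobayashi [6] solve in polynomial time over $\mathbb Q$ and over any fixed finite field. So $\gamma^*(w)$ is computable in polynomial time.

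To find a vertex attaining it, scale $w$ to be integer and treat the lines in turn. For a line $e$, put $w^\pm=3w\pm\chi(\{e\})$. By half-integrality, the $w^+$-optimal vertices are the $w$-optimal vertices that maximize $x_e$. Likewise, the $w^-$-optimal vertices are those that minimize $x_e$.

- If the maximum is 1 and $\gamma^*(w^+)=\gamma^*(w)$, record $x_e=1$ and replace $w$ by $w^+$.
- Otherwise, if the minimum is 0 and $\gamma^*(w^-)=\gamma^*(w)$, record $x_e=0$ and replace $w$ by $w^-$.
- Otherwise, every $w$-optimal vertex with fewest cycles has $x_e=\frac12$. Record this value.

At every stage the optimal face contains a vertex with the original minimum number of cycles, and every such vertex agrees with the recorded values. After $|E|$ stages the vertex is determined. The weights grow by only $O(|E|)$ bits. ‖

The capacitated graph problem is a special case. Given positive integer vertex capacities, take the direct sum of the uniform matroids on the half-edges at each vertex, truncated to the capacity of that vertex. Let the lines be the edges. This matroid is representable over $\mathbb Q$, the polytope $P$ is the fractional capacitated matching polytope, and $\mathcal C(x)$ is the usual family of half-valued cycles. Theorem 3 therefore contains the polynomial-time cycle minimization results of [9] and [14, Theorem 4].
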